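# A Short Proof of Weak Convergence of Intermittent Projection Gradient Methods for the Consistent Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Hu, Yu and Zhuang (J Optim Theory Appl 183:520–534, 2019) proved that a family of self-adaptive projection gradient methods converges weakly to a solution of a consistent multiple-sets split feasibility problem in Hilbert spaces. They assume that the set control is intermittent, the positive weights are bounded away from zero, and the step parameters stay in a compact subinterval of $]0,4[$. We give a short, self-contained proof under the same assumptions. It rests on one inequality, which treats the gradient step and the subsequent projection as a single move. The proof needs no sequence of intermediate gradient points, no shifted subsequences, no demiclosedness principle and no Lipschitz continuity of the gradient. The same inequality gives their theorem on the relaxed methods, where the sets are level sets of subdifferentiable convex functions whose subdifferentials are bounded on bounded sets.

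**Keywords** Multiple-sets split feasibility problem · Projection gradient methods · Intermittent control · Weak convergence

**Mathematics Subject Classification** 90C25 · 90C30 · 47J25

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set that a given linear operator maps into a second closed convex set. Its standard solver is the CQ algorithm of Byrne [2], in which a gradient step is followed by a projection. When finitely many sets are prescribed in each space, one obtains the multiple-sets split feasibility problem (MSSFP) of Censor et al. [3], which Xu [4] studied in Hilbert spaces.

For the CQ algorithm, López et al. [5] proposed a step size that does not involve the norm of the operator, and Yang [6] replaced level sets by halfspaces containing them. Wen et al. [7] used both devices in cyclic and simultaneous methods for the MSSFP. Wang, Hu, Yu and Zhuang [8] repaired the analysis in [7] and extended it to variable weights. For consistent problems and intermittent control, they proved weak convergence with exact projections [8, Theorem 3.1] and, assuming bounded subdifferentials, with projections onto halfspaces [8, Theorem 4.1]. The first of these theorems can also be reached through the general theory of block-iterative methods and Landweber operators [9–12]. Both routes analyze the gradient step and the projection separately. They then have to carry weak limits from one half-step to the other, and from one iteration to a later one.

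In this paper, we prove both theorems of [8] without splitting the iteration. Lemma 2.2 compares the current iterate directly with each projected point. Together with the triangle inequality, it shows that every constraint violation tends to zero along the whole sequence, so the weak topology is needed only in the last step. Apart from three textbook facts recalled in Sect. 2, everything is proved here. Remarks 3.1 and 3.2 compare the argument with the two routes above, which are the simplest earlier ones known to us.

Our contribution is the shorter argument. The theorems belong to [8], and the ingredients have precedents. Those of Lemma 2.2 are listed in Remark 2.1. Summing step lengths over a control window is a standard device in proofs of norm convergence; see [9] and the second part of the proof of [10, Theorem 16]. The uniqueness argument for weak cluster points goes back to Opial [13].

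Section 2 contains the notation and two lemmas. Section 3 treats the methods with exact projections, and Sect. 4 the relaxed methods. Section 5 concludes the paper.

## 2 Notations and Preliminary Results

All Hilbert spaces are real, and $\mathbb N:=\{0,1,2,\dots\}$. For a nonempty closed convex set $C$, we write $d_C$ for the distance to $C$ and $\mathbb P_C$ for the projection onto $C$. We use three textbook facts [14]. Bounded sequences have weakly convergent subsequences. Lower semicontinuous convex functions are weakly lower semicontinuous. Finally,

$$
\langle v-\mathbb P_C(v),\,\mathbb P_C(v)-z\rangle\ge 0\quad\text{for every } v \text{ and every } z\in C. \tag{1}
$$

The first lemma is Opial's argument, in the form that we need.

**Lemma 2.1** *Let $F$ be a lower semicontinuous convex function on a Hilbert space, with $S:=\{x: F(x)\le 0\}\neq\emptyset$. Suppose that $\{\|x_n-z\|\}$ is nonincreasing for each $z\in S$ and that $\limsup_{n} F(x_n)\le 0$. Then $\{x_n\}$ converges weakly to a point of $S$.*

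**Proof** The sequence is bounded, and its weak cluster points lie in $S$ because $F$ is weakly lower semicontinuous. If $w$ and $w'$ are two of them, then

$$
2\langle x_n,w-w'\rangle=\|x_n-w'\|^2-\|x_n-w\|^2+\|w\|^2-\|w'\|^2
$$

converges. Hence $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, that is, $w=w'$. A bounded sequence with only one weak cluster point converges weakly to it. $\square$

Let $A:\mathbb H_1\to\mathbb H_2$ be a bounded linear operator between Hilbert spaces. Let $C_i\subseteq\mathbb H_1$, $i\in I:=\{1,\dots,t\}$, and $Q_j\subseteq\mathbb H_2$, $j=1,\dots,r$, be closed and convex. The MSSFP reads:

$$
\text{find } x\in\bigcap_{i=1}^t C_i\quad\text{with}\quad Ax\in\bigcap_{j=1}^r Q_j. \tag{2}
$$

Its solution set $S$ is assumed to be nonempty throughout. Given $\beta_1,\dots,\beta_r>0$, put

$$
p(x):=\frac12\sum_{j=1}^r\beta_j\|Ax-\mathbb P_{Q_j}(Ax)\|^2,\qquad
\nabla p(x):=\sum_{j=1}^r\beta_jA^*\big(Ax-\mathbb P_{Q_j}(Ax)\big). \tag{3}
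$$

The function $p=\frac12\sum_j\beta_jd_{Q_j}^2(A\,\cdot)$ is convex and continuous. The vector $\nabla p(x)$ is its gradient, but we use only the formula (3). As in [8], we set $0/0:=0$.

Fix $0<\underline\rho\le\bar\rho<4$ and any $L>0$ with $L\ge\|A\|^2\sum_j\beta_j$, and define

$$
\theta:=\frac{\sqrt{\bar\rho}}{2}<1,\qquad \kappa:=(1-\theta)\min\Big\{1,\frac{2\underline\rho}{L}\Big\}>0.
$$

Note that $\kappa$ does not depend on the sets $C_i$ and $Q_j$. The next lemma is the key estimate.

**Lemma 2.2** *Let $x\in\mathbb H_1$, $i\in I$ and $\rho\in[\underline\rho,\bar\rho]$. Put $\lambda:=\rho\,p(x)/\|\nabla p(x)\|^2$ and $y:=\mathbb P_{C_i}(x-\lambda\nabla p(x))$. Then*

$$
\|x-z\|^2-\|y-z\|^2\ \ge\ \kappa\big(\|x-y\|^2+p(x)\big)\quad\text{for each } z\in S. \tag{4}
$$

**Proof** Write $g:=\nabla p(x)$ and $e_j:=Ax-\mathbb P_{Q_j}(Ax)$. By (1), we have $\langle e_j,Ax-Az\rangle\ge\|e_j\|^2$. This and the Cauchy–Schwarz inequality give, respectively,

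$$
\langle g,x-z\rangle\ge 2p(x)\qquad\text{and}\qquad \|g\|^2\le\|A\|^2\Big(\sum_j\beta_j\|e_j\|\Big)^2\le 2Lp(x). \tag{5}
$$

In particular, $g=0$ forces $p(x)=0$, so $\lambda\|g\|^2=\rho\,p(x)$ in every case.

Put $a:=\|x-y\|$ and $b:=2\sqrt{\lambda p(x)}$, so that $\|\lambda g\|=\sqrt{\rho\lambda p(x)}\le\theta b$. Using (1) with $v=x-\lambda g$, and then (5), we obtain

$$
\begin{aligned}
\|x-z\|^2-\|y-z\|^2&=a^2+2\langle x-y,\,y-z\rangle\\
&\ge a^2+2\langle\lambda g,\,y-z\rangle\\
&=a^2+2\lambda\langle g,\,x-z\rangle-2\langle\lambda g,\,x-y\rangle\\
&\ge a^2+b^2-2\theta ab\ \ge\ (1-\theta)(a^2+b^2).
\end{aligned}
$$

Since $\underline\rho\,p(x)\le\lambda\|g\|^2\le Lb^2/2$ by (5), inequality (4) follows. $\square$

**Remark 2.1** The first inequality in (5) is standard and also appears in the proof of [8, Lemma 2.5]. Each of the two terms on the right of (4) can be obtained separately from known results, with other constants. The term $p(x)$ comes from the descent estimate of [5]. The term $\|x-y\|^2$ comes from the composition rule for strongly quasi-nonexpansive operators [15, Theorem 2.1.48]. The computation above produces both terms at once from (1). Its treatment of the cross term is familiar from the analysis of the extragradient method [16].

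## 3 Projection Gradient Methods for MSSFP

We first recall the family of methods in [8, Algorithm 3.1] and its control condition.

**Algorithm 3.1** The data are $x_0\in\mathbb H_1$, $\delta>0$ and $0<\underline\rho\le\bar\rho<4$. For each $n\in\mathbb N$, carry out the following steps.

Step 1 Pick $\rho_n\in[\underline\rho,\bar\rho]$ and put $\lambda_n:=\rho_n\,p(x_n)/\|\nabla p(x_n)\|^2$.

Step 2 Pick weights $\omega_i^n\ge0$, $i\in I$, with sum $1$, such that $\omega_i^n>\delta$ for every $i$ in the active set $I_n:=\{i\in I:\omega_i^n>0\}$.

Step 3 Compute

$$
y_i^n:=\mathbb P_{C_i}\big(x_n-\lambda_n\nabla p(x_n)\big)\quad(i\in I_n),\qquad x_{n+1}:=\sum_{i\in I_n}\omega_i^n\,y_i^n.
$$

**Definition 3.1** For an integer $q\ge1$, the control is *$q$-intermittent* if $I_n\cup\dots\cup I_{n+q-1}=I$ for all $n\in\mathbb N$.

The following is the main theorem of [8].

**Theorem 3.1** *Suppose that $S\ne\emptyset$ and that Algorithm 3.1 is run with a $q$-intermittent control for some $q\ge1$. Then $\{x_n\}$ converges weakly to a point of $S$.*

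**Proof** Put $s_n:=\max_{i\in I_n}\|x_n-y_i^n\|$ and let $z\in S$. Apply (4) to each $y_i^n$ and average with the weights $\omega_i^n$. By the convexity of $\|\cdot\|^2$,

$$
\|x_n-z\|^2-\|x_{n+1}-z\|^2\ \ge\ \kappa\big(\delta s_n^2+p(x_n)\big). \tag{6}
$$

Thus $\{\|x_n-z\|\}$ is nonincreasing, so the left-hand side tends to zero. Hence $s_n\to0$ and $p(x_n)\to0$.

The points $y_i^n$, $i\in I_n$, lie within distance $s_n$ of $x_n$, and so does their convex combination $x_{n+1}$. Given $i\in I$ and $n\in\mathbb N$, choose $m\in\{n,\dots,n+q-1\}$ with $i\in I_m$. The path $x_n,x_{n+1},\dots,x_m,y_i^m$ gives

$$
\|x_n-x_m\|+\|x_m-y_i^m\|\ \le\ s_n+\dots+s_{n+q-1}. \tag{7}
$$

Since $y_i^m\in C_i$, it follows that $d_{C_i}(x_n)\le s_n+\dots+s_{n+q-1}\to0$. Now apply Lemma 2.1 with $F:=p+\sum_{i\in I}d_{C_i}$. $\square$

The cyclic method of [7] is the case $I_n=\{(n\bmod t)+1\}$, with $q=t$. The simultaneous method with fixed positive weights is the case $I_n=I$, with $q=1$. Since (6) and (7) hold for every $n$, they also give an explicit bound on the constraint violations.

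**Corollary 3.1** *Under the assumptions of Theorem 3.1,*

$$
\sum_{n=0}^\infty\Big(p(x_n)+\frac{\delta}{q^2}\max_{i\in I}d_{C_i}^2(x_n)\Big)\le\frac{d_S^2(x_0)}{\kappa}.
$$

**Proof** By (7) and the Cauchy–Schwarz inequality, $\max_i d_{C_i}^2(x_n)\le q(s_n^2+\dots+s_{n+q-1}^2)$. Hence $\sum_n\max_i d_{C_i}^2(x_n)\le q^2\sum_n s_n^2$. It remains to sum (6) over $n$ with $z=\mathbb P_S(x_0)$. $\square$

**Remark 3.1** The proof in [8] is built around the intermediate points $u_n:=x_n-\lambda_n\nabla p(x_n)$. It derives seven limit relations, numbered (13)–(19) there, and uses the Lipschitz continuity of $\nabla p$ to show that $p(x_n)\to0$. A weak cluster point of $\{x_n\}$ is transferred to a subsequence of $\{u_n\}$, and then to a shifted subsequence for each $i$. Finally, the demiclosedness principle for nonexpansive mappings is applied. Here, (6) and (7) replace all of these steps. The saving arises because (4) measures the distance to $y_i^n$ from $x_n$ rather than from $u_n$. A single number $s_n$ then bounds both the length of the full step and the distance from $x_n$ to every active set.

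**Remark 3.2** The operator-theoretic route views $x_0,u_0,x_1,u_1,\dots$ as a relaxed block iteration, with $2q$-intermittent control, of the projections $\mathbb P_{C_i}$ and the map

$$
U(x):=x-\frac{2p(x)}{\|\nabla p(x)\|^2}\nabla p(x).
$$

After checking that $U$ is a weakly regular cutter with fixed point set $p^{-1}(0)$ (compare [12]), one can invoke a theorem such as [10, Theorem 16]. The work then lies in the proof of that theorem, which uses the calculus of strongly quasi-nonexpansive operators, shifted subsequences and demiclosedness. Our proof needs neither the checks on $U$ nor these tools. Moreover, this reduction does not apply as it stands to the relaxed methods, whose halfspaces are formed at $x_n$ while the point projected is $u_n$. Lemma 2.2 applies to them unchanged.

The following example shows that the estimate $2ab\le a^2+b^2$ in Lemma 2.2 loses nothing in the range of admissible constant step parameters.

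**Example 3.1** Let $\mathbb H_1=\mathbb H_2=C_1=\mathbb R$, $Q_1=\{0\}$, $t=r=1$, and let $A$ be the identity. With $\rho_n\equiv\rho$, the iteration is $x_{n+1}=(1-\rho/2)x_n$. For $x_0\neq0$, it converges to the solution $0$ exactly when $0<\rho<4$.

## 4 Relaxed Projection Gradient Methods for MSSFP

Now let

$$
C_i=\{x\in\mathbb H_1:c_i(x)\le0\},\qquad Q_j=\{v\in\mathbb H_2:q_j(v)\le0\}, \tag{8}
$$

where $c_i$ and $q_j$ are real-valued convex functions. As in [8], these functions are taken to be subdifferentiable everywhere, with subdifferentials bounded on bounded sets. In particular, they are lower semicontinuous.

At the iterate $x_n$, choose $\xi_i^n\in\partial c_i(x_n)$ and $\eta_j^n\in\partial q_j(Ax_n)$, and form the closed convex sets

$$
\begin{aligned}
C_i^n&:=\{x\in\mathbb H_1: c_i(x_n)+\langle\xi_i^n,x-x_n\rangle\le0\},\\
Q_j^n&:=\{v\in\mathbb H_2: q_j(Ax_n)+\langle\eta_j^n,v-Ax_n\rangle\le0\}.
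\end{aligned}
$$

The subgradient inequality gives $C_i\subseteq C_i^n$ and $Q_j\subseteq Q_j^n$. Define $p_n$ and $\nabla p_n$ by (3), with $Q_j^n$ in place of $Q_j$.

**Algorithm 4.1** Proceed as in Algorithm 3.1, but use $C_i^n$, $p_n$ and $\nabla p_n$ instead of $C_i$, $p$ and $\nabla p$ at iteration $n$.

The following is [8, Theorem 4.1].

**Theorem 4.1** *Let the sets be given by (8), where the convex functions $c_i$ and $q_j$ are subdifferentiable everywhere and their subdifferentials are bounded on bounded sets. Suppose that $S\neq\emptyset$ and that Algorithm 4.1 is run with a $q$-intermittent control for some $q\ge1$. Then $\{x_n\}$ converges weakly to a point of $S$.*

**Proof** Every $z\in S$ also solves the problem with the sets $C_i^n$ and $Q_j^n$, and Lemma 2.2 applies to that problem with the same $\kappa$. Therefore, with $s_n$ defined as before, (6) holds with $p_n(x_n)$ in place of $p(x_n)$, and (7) is unchanged. Thus $\{\|x_n-z\|\}$ is nonincreasing, $s_n\to0$ and $p_n(x_n)\to0$. Since $\{x_n\}$ is bounded, all the norms $\|\xi_i^n\|$ and $\|\eta_j^n\|$ are at most some $M$.

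By the definition of $Q_j^n$,

$$
q_j(Ax_n)\le\langle\eta_j^n,\,Ax_n-\mathbb P_{Q_j^n}(Ax_n)\rangle\le M\sqrt{2p_n(x_n)/\beta_j}\to0.
$$

For $i\in I$, take $m$ as in (7). The subgradient inequality at $x_n$ and the inclusion $y_i^m\in C_i^m$ give

$$
\begin{aligned}
c_i(x_n)&\le\langle\xi_i^n,\,x_n-x_m\rangle+c_i(x_m)\\
&\le\langle\xi_i^n,\,x_n-x_m\rangle+\langle\xi_i^m,\,x_m-y_i^m\rangle\le M(s_n+\dots+s_{n+q-1})\to0.
\end{aligned}
$$

Now apply Lemma 2.1 with $F(x):=\max\{c_1(x),\dots,c_t(x),q_1(Ax),\dots,q_r(Ax)\}$. $\square$

As in Sect. 3, this covers the relaxed cyclic method and the relaxed simultaneous method with fixed positive weights.

## 5 Conclusions

We have reproved the two weak convergence theorems of Wang, Hu, Yu and Zhuang [8] for the consistent MSSFP with intermittent control, under their original assumptions. One inequality for the complete projected gradient step bounds the step length, the proximity function and the distances to the active sets. The triangle inequality extends the last bound to all the sets, and Opial's argument finishes the proof. For exact projections, the same estimates also bound the sum of the squared constraint violations explicitly.
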